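\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sym}{\operatorname{sym}}

\begin{document}
\title{Losing a Dimension: A Sharp Distortion Threshold for Simultaneous Manifold Learning and Generative Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
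Riemannian AmbientFlow extracts a data manifold from a normalizing flow with constant Jacobian determinant. Its guarantees bound the projection error by the discarded latent variances and place the flow close to the data in distribution. In this work, we determine when such closeness forces the latent variances to reveal the dimension of the data. For data that are standard Gaussian on a $k$-dimensional subspace, up to small noise, the answer changes at bi-Lipschitz distortion exactly $\sqrt2$. Below this value, every flow within a dimension-free total variation or Wasserstein distance of the data has exactly $k$ large latent variances, and the projection error bound is optimal up to a constant. Above it, we construct constant-determinant flows that fit the data with vanishing error and have only $k-1$ large variances. Their projection error can be as small as $\exp(-ck/\log k)$, which is optimal up to the logarithm. For a direction whose variance is $1/m$ times that of the others, the threshold is exactly $\sqrt{1+1/m}$, so no distortion bound larger than one protects all directions. Detecting the lost direction from noisy measurements can require $\exp(c\sqrt k)$ samples.
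\end{abstract}

\section{Introduction}

Many data sets in science and imaging vary along far fewer directions than their ambient dimension, and the number of these directions is among the first things one wants to learn. Normalizing flows offer a way to obtain it together with a generative model. One fits a diffeomorphism and a latent Gaussian, and keeps the latent directions of large variance. The result is a Riemannian Autoencoder (RAE), whose range is the learned manifold \cite{pulling,score}.

Diepeveen and Leong \cite{DL} recently brought this approach to corrupted data by combining it with AmbientFlow \cite{ambient}. They bound the projection error of the RAE by the discarded variances \cite[Thm.~1]{DL}, and they give conditions under which the learned distribution is close to the truth in Wasserstein distance \cite[Thm.~3]{DL}. Neither result says that the variances of the learned model resemble those of the data. One expects this of a regular flow, since bi-Lipschitz maps preserve dimension, and it holds when the fit is exact (Remark~\ref{rem:exact}). A learned model, however, fits only approximately. This leads us to ask:

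\begin{center}
\textit{How much must a flow distort distances before an accurate generative model can have a smaller dimension, and a much smaller projection error, than the true model?}
\end{center}

We answer this question with a lower bound and a matching example. The data are Gaussian, with $r$ directions of variance $1$, another $j$ directions of variance $1/m$ for an integer $m\ge1$, and small noise elsewhere. Writing $\kappa_m:=\sqrt{1+1/m}$, we prove the following.
\begin{enumerate}
\item If a flow has distortion below $\kappa_m$ and is within a small dimension-free distance of the data, then it has exactly $r+j$ large latent variances (Theorem~\ref{thm:ident}). In this range, a Wasserstein guarantee becomes a guarantee on the dimension.
\item For every distortion above $\kappa_m$, we construct a smooth flow with constant Jacobian determinant that fits the data and has only $r$ large latent variances (Theorem~\ref{thm:loss}). The other $j$ directions shrink to standard deviation $s$ whenever $j\log(1/s)\le cr/\log r$.
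\item We deduce how far the projection error bound can be improved by choosing another model of the same data (Theorem~\ref{thm:error}). Below the threshold the gain is at most a constant factor. Above it, for $j=1$ and small noise, the least error lies between $e^{-Cr}$ and $e^{-cr/\log r}$. We also bound from below the number of corrupted samples needed to detect the loss (Corollary~\ref{cor:corrupt}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Dimension from Latent Variances}
Sorrenson, Rother and K\"othe \cite{gin} read intrinsic dimension from the latent variances of volume-preserving flows. Diepeveen et al.\ \cite{score} combine an anisotropic latent Gaussian with isometry regularization and prove an upper bound on the RAE error. Isometry is also used for dimension estimation in \cite{pcae}. Our results quantify how close to an isometry the flow has to be. To our knowledge, neither the threshold nor an example like Theorem~\ref{thm:loss} has appeared before.

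\paragraph{Limits of Lipschitz Models}
Cornish et al.\ \cite{cornish} show that the bi-Lipschitz constant of a flow must diverge as it converges to a fixed target whose support has the wrong topology. Quantitative lower bounds are known for targets with very dense or very sparse regions \cite{verine} and for multimodal targets \cite{salmona}. In the other direction, Bailey and Telgarsky \cite{bailey} generate distributions from lower-dimensional noise using space-filling maps with large Lipschitz constants. Our maps are diffeomorphisms whose distortion stays fixed as the dimension grows. The closest antecedent of Theorem~\ref{thm:ident} is Milman's contraction principle \cite[Thm.~1.7]{milman}, which compares spectra under an exact Lipschitz transport. Lemma~\ref{lem:stable} is a version for approximate transport between Gaussians. The covering argument in Theorem~\ref{thm:error}(iii) is standard in the theory of stable widths \cite{cohen}. The construction uses several classical devices: a Hilbert-hotel shift, logarithmically slow rotations \cite{john}, conditional monotone rearrangement \cite{knothe}, and volume correction by a flow in the spirit of \cite{moser}.

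\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\sym$ for the symmetric part of a matrix, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Total variation and Wasserstein distances are denoted by $\TV$, $W_1$ and $W_2$. Constants in $O(\cdot)$ are absolute. The constants $c,C>0$ may change from line to line and depend only on the parameters indicated. We fix a smooth even function $\zeta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

\subsection{Flows and Riemannian Autoencoders}

\paragraph{Flow Models}
A \emph{model} $(\varphi,\Sigma)$ consists of a smooth diffeomorphism $\varphi$ of $\R^d$ and a positive definite matrix $\Sigma$. Its distribution is $p=(\varphi^{-1})_\sharp\cN(0,\Sigma)$, and its \emph{distortion} is $\Lip(\varphi)\Lip(\varphi^{-1})$. The class studied in \cite{DL} consists of the models for which $|\det D\varphi|$ is constant. A flow trained with identity covariance can be written as $\Sigma^{-1/2}\varphi$, and our results apply to every such factorization. Replacing $(\varphi,\Sigma)$ by $(\varphi/L,\Sigma/L^2)$ changes neither $p$ nor the distortion, so we may normalize $\Lip(\varphi)=1$ when convenient.

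\paragraph{Riemannian Autoencoders}
An RAE of latent dimension $r$ is an encoder--decoder pair $(\mathsf E,\mathsf D)$ built from the pullback logarithm and exponential at a base point. For lower bounds we only use that the range of $\mathsf D$ is $\varphi^{-1}(\Pi)$ for some affine $r$-plane $\Pi$. The \emph{projection error} is $\E_{X\sim p}|\mathsf D(\mathsf E(X))-X|$.

We call the particular RAE of \cite[Sec.~3.1]{DL} \emph{canonical}. With $\bJ:=D\varphi^{-1}(0)$ and $\bU$ the matrix of the top $r$ eigenvectors of $\bJ\Sigma\bJ^\top$, it satisfies $\mathsf D(\mathsf E(x))=\varphi^{-1}(\bJ^{-1}\bU\bU^\top\bJ\varphi(x))$. If the distortion is at most $\kappa$, then $|\mathsf D(\mathsf E(x))-x|\le\kappa|(I-\bU\bU^\top)\bJ\varphi(x)|$. Cauchy--Schwarz gives the Lipschitz form of \cite[Thm.~1]{DL},
\begin{equation}\label{eq:rae}
\E_{X\sim p}|\mathsf D(\mathsf E(X))-X|\le\kappa\Bigl(\sum_{i>r}\lambda_i(\bJ\Sigma\bJ^\top)\Bigr)^{1/2}\le\kappa\Lip(\varphi^{-1})\Bigl(\sum_{i>r}\lambda_i(\Sigma)\Bigr)^{1/2}.
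\end{equation}
The dimension $d_\varepsilon$ selected in \cite{DL} is the least $r$ for which the first sum is at most $\varepsilon\operatorname{tr}(\bJ\Sigma\bJ^\top)$.

\subsection{Gaussian Analysis}

\paragraph{Hermite Expansions}
Let $(H_\alpha)$ be the orthonormal Hermite basis of $L^2(\cN(0,\Sigma))$ in the eigencoordinates of $\Sigma$. A multi-index $\alpha$ has \emph{degree} $\sum_i\alpha_i$ and \emph{$\Sigma$-energy} $\mathrm{en}_\Sigma(\alpha):=\sum_i\alpha_i/\lambda_i(\Sigma)$. For a polynomial or Lipschitz function $F=\sum_\alpha c_\alpha H_\alpha$,
\begin{equation}\label{eq:energy}
\E|\nabla F|^2=\sum_\alpha c_\alpha^2\,\mathrm{en}_\Sigma(\alpha).
\end{equation}
Hypercontractivity gives $\|F\|_{L^4}\le3^{K/2}\|F\|_{L^2}$ for polynomials of degree at most $K$ \cite{janson}.

\paragraph{Monotone Transport}
We use the one-dimensional case of Caffarelli's theorem \cite{caffarelli}. If $e^{-U_1}$ and $e^{-U_2}$ are smooth probability densities on $\R$ with $U_1''\le a_1$ and $U_2''\ge a_2>0$, then the increasing map that transports the first to the second is $\sqrt{a_1/a_2}$-Lipschitz.

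\section{The Distortion Threshold}

Fix integers $m,r,j\ge1$, put $k:=r+j$, and let $d>k$ and $0<\sigma\le(m+1)^{-1/2}$. Throughout,
\begin{equation}\label{eq:data}
\pd:=\cN(0,\Sigma_*),\qquad \Sigma_*:=I_r\oplus\tfrac1m I_j\oplus\sigma^2I_{d-k},\qquad \kappa_m:=\sqrt{1+1/m}.
\end{equation}
For small $\sigma$ the data lie near a $k$-dimensional subspace, and for $m=1$ they are isotropic on it. They belong to the model class of \cite{DL}, with the identity as their flow.

\subsection{Identification below the Threshold}

No multi-index has $\Sigma_*$-energy strictly between $m$ and $m+1$. We will show that a flow of distortion below $\kappa_m$ cannot move energies across this gap. The first step is a comparison of energies whose tolerance does not depend on the dimension.

\begin{lemma}[Stable contraction principle]\label{lem:stable}
For every integer $K\ge1$ and $\epsilon\in(0,1)$ there is $\tau>0$ with the following property. Let $X\sim\cN(0,\Sigma_1)$ and $Z\sim\cN(0,\Sigma_2)$ be defined on a common probability space, and let $T$ be a smooth $L$-Lipschitz map, $L>0$, with $\E\min\{1,|X-T(Z)|\}\le\tau$. Let $\mathcal A$ be a set of multi-indices of degree at most $K$ and $\Sigma_1$-energy at most $\vartheta$, where $\vartheta\le K$.

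Then, at least $|\mathcal A|$ multi-indices have $\Sigma_2$-energy at most $L^2(\vartheta+\epsilon)$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the span of the Hermite polynomials in $Z$ of energy at most $L^2(\vartheta+\epsilon)$, and suppose that $\dim\mathcal H<|\mathcal A|$. Then some $F\in\operatorname{span}\{H_\alpha:\alpha\in\mathcal A\}$ satisfies $\E F(X)^2=1$ and $F(X)\perp\mathcal H$ in $L^2$ of the common space.

Let $\Gamma$ be the sum of the squares of all entries of the tensors $F,\nabla F,\dots,\nabla^KF$. Differentiation does not increase the energy of a Hermite polynomial, so \eqref{eq:energy} gives $\E\Gamma(X)\le\sum_{i=0}^KK^i$. By Minkowski's inequality and hypercontractivity, $\E\Gamma(X)^2\le C_K$ for a constant depending only on $K$. Since $\nabla^{K+1}F=0$, Cauchy--Schwarz also gives $|\nabla\Gamma|\le2\Gamma$ and $\|\nabla^2\Gamma\|\le4\Gamma$.

For $\Gamma_0\ge1$ put $\tilde F:=\zeta(\Gamma/\Gamma_0)F$. This function equals $F$ where $\Gamma<\Gamma_0$, and $|\tilde F|$, $|\nabla\tilde F|$ and $\|\nabla^2\tilde F\|$ are all $O(\min\{\Gamma,\Gamma_0\}^{1/2})$. Replacing first $F$ by $\tilde F$ and then $X$ by $T(Z)$, we obtain
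\[
\delta^2:=\E|\tilde F(T(Z))-F(X)|^2+\E|\nabla\tilde F(T(Z))-\nabla F(X)|^2=O\bigl(C_K/\Gamma_0+\Gamma_0\tau\bigr).
\]
Choosing $\Gamma_0$ large and then $\tau$ small makes $\delta$ as small as we wish, in terms of $K$ and $\epsilon$ only.

Now let $G:=\tilde F\circ T$. The variable $G(Z)$ is within $\delta$ of a unit vector orthogonal to $\mathcal H$, so its distance from $\mathcal H$ is at least $1-\delta$. Using \eqref{eq:energy} for $G$, and then the chain rule and \eqref{eq:energy} for $F$,
\[
(1-\delta)L\sqrt{\vartheta+\epsilon}\le\bigl(\E|\nabla G(Z)|^2\bigr)^{1/2}\le L(\sqrt\vartheta+\delta).
\]
For small $\delta$ this fails for every $\vartheta\in[0,K]$.
\end{proof}

Applying the lemma in both directions determines the number of large latent variances.

\begin{theorem}[Dimension identification]\label{thm:ident}
Let $1\le\kappa<\kappa_m$ and $\vartheta\in(m\kappa^2,m+1)$. There is $\tau>0$, depending only on $m$, $\kappa$ and $\vartheta$, with the following property. Let $(\varphi,\Sigma)$ be a model of distortion at most $\kappa$, with or without constant determinant, such that
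\[
\min\{\TV(p,\pd),\,W_1(p,\pd)\}\le\tau .
\]

Then, exactly $k$ eigenvalues of $\Sigma$ exceed $\Lip(\varphi)^2/\vartheta$.
\end{theorem}

\begin{proof}
Normalize $\Lip(\varphi)=1$, so that $\Lip(\varphi^{-1})\le\kappa$. Choose $\epsilon>0$ such that
\begin{equation}\label{eq:eps}
m\kappa^2(1+\epsilon)<\vartheta<(m+1)\rho,\qquad\text{where }\rho:=1-2\epsilon,
\end{equation}
and take $\tau$ from Lemma~\ref{lem:stable} with $K=m+1$. By assumption there is a coupling of $X\sim\pd$ and $Z\sim\cN(0,\Sigma)$ with $\E\min\{1,|X-\varphi^{-1}(Z)|\}\le\tau$. It also satisfies $\E\min\{1,|Z-\varphi(X)|\}\le\tau$. Hence the lemma applies from $\Sigma_*$ to $\Sigma$ with $L=\kappa$, and from $\Sigma$ to $\Sigma_*$ with $L=1$.

Write $a_i:=1/\lambda_i(\Sigma)$, and let $e_i$ be the unit multi-indices. Let $\mathcal B_l$ be the set of multi-indices of degree at most $l$ in the first $r$ coordinates. For $\Sigma_*$, exactly $|\mathcal B_{m-1}|$ multi-indices have energy below $m$. Exactly $|\mathcal B_m|+j$ have energy below $m+1$, and all of these have energy at most $m$.

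\emph{Step 1: $a_1\ge\rho$.} Otherwise the lemma, applied to $\{0,e_1\}$, gives two multi-indices of $\Sigma_*$-energy at most $\rho+\epsilon<1$. There is only one.

\emph{Step 2: $a_r\le\kappa^2(1+\epsilon)$.} The lemma, applied to $\mathcal B_1$, gives $r+1$ multi-indices of $\Sigma$-energy at most $\kappa^2(1+\epsilon)<2\rho$. By Step 1 they have degree at most one.

\emph{Step 3: $a_{r+1}\ge m\rho$.} Step 2 and \eqref{eq:eps} give $(m-1)a_r\le(m-1)(1+1/m)\rho\le m\rho$. If $a_{r+1}<m\rho$, then all of $\mathcal B_{m-1}\cup\{e_{r+1}\}$ has $\Sigma$-energy at most $m\rho$. The lemma gives $|\mathcal B_{m-1}|+1$ multi-indices of $\Sigma_*$-energy at most $m\rho+\epsilon<m$, which is too many.

\emph{Step 4: $a_k<\vartheta$.} The lemma gives $|\mathcal B_m|+j$ multi-indices of $\Sigma$-energy at most $\kappa^2(m+\epsilon)<\vartheta<(m+1)\rho$. By Steps 1 and 3, each of them lies in $\mathcal B_m$ or equals some $e_i$ with $i>r$. Thus $a_i<\vartheta$ for at least $j$ indices $i>r$.

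\emph{Step 5: $a_{k+1}>\vartheta$.} Otherwise all of $\mathcal B_m\cup\{e_{r+1},\dots,e_{k+1}\}$ has $\Sigma$-energy at most $\vartheta$, by Step 2 and \eqref{eq:eps}. The lemma gives $|\mathcal B_m|+j+1$ multi-indices of $\Sigma_*$-energy at most $\vartheta+\epsilon<m+1$, which is too many.

Steps 4 and 5 are the assertion.
\end{proof}

In particular, once the Wasserstein bound of \cite[Thm.~3]{DL} is below $\tau$, a learned flow of distortion at most $\kappa$ reveals $k$.

\subsection{Dimension Loss above the Threshold}

We first describe the idea for $m=1$. The norm of a high-dimensional standard Gaussian vector is independent of its direction, and is nearly Gaussian with variance $1/2$. We can therefore divide an unwanted coordinate by $\sqrt2$ and store it as the fluctuation of the norm of a block of other coordinates. This displaces the previous fluctuation. We divide that by $\sqrt2$ and store it in a statistic of variance $1/4$ on a second block, and so on. Every block keeps its distribution, while the value that leaves the last block is exponentially small.

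Three things have to be controlled: the distortion must not accumulate along the chain, the statistics must be Gaussian to exponential accuracy, and the determinant must be constant. The following result supplies the statistics. It moves a Gaussian of variance $1/\mu$ out of a block and into a spare noise coordinate, by a map that is almost an isometry. Its proof is in Appendix~\ref{app}.

\begin{proposition}[Extraction of a Gaussian coordinate]\label{prop:extract}
For every $\epsilon\in(0,1)$ there are $c,C,N_0>0$ with the following property. Let $\mu\ge2$ and $N\ge N_0$ be integers, and put $\ell:=\mu^{-1/2}$.

Then, there is a smooth vector field $W_t$, $t\in[0,1]$, on $\R^N\times\R$ such that everywhere
\begin{equation}\label{eq:field}
\|\sym DW_t\|\le\epsilon,\quad |W_t|\le C\ell\sqrt N,\quad |\dv W_t|\le CN,\quad|\nabla\dv W_t|\le C\sqrt N/\ell .
\end{equation}
Moreover, for every $0<\sigma\le\ell$ there is a probability measure $\nu$ on $\R^N$ such that the time-one map $S$ of this field satisfies
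\begin{equation}\label{eq:extract}
\TV\Bigl(S_\sharp\bigl(\cN(0,I_N)\otimes\cN(0,\sigma^2)\bigr),\ \nu\otimes\cN(0,\ell^2)\Bigr)\le Ce^{-cN}.
\end{equation}
\end{proposition}

To keep the distortion from accumulating, we extract all statistics in parallel, shift them by one linear map, and undo the extraction.

\begin{theorem}[Dimension loss]\label{thm:loss}
Let $\kappa>\kappa_m$. There are $c,C>0$, depending only on $m$ and $\kappa$, with the following property. Let $j\le r$, $d\ge Cr$ and $\sigma\le s\le(m+1)^{-1/2}$, and put
\[
\Sigma_s:=I_r\oplus s^2I_j\oplus\sigma^2I_{d-k},\qquad \Delta:=Cr\exp\Bigl(-\frac{cr}{j\log(1/s)}\Bigr).
\]

Then, there is a smooth diffeomorphism $\varphi$ with constant Jacobian determinant such that $\Lip(\varphi)$, $\Lip(\varphi^{-1})$ and their product are at most $\kappa$, and the model $(\varphi,\Sigma_s)$ satisfies
\begin{equation}\label{eq:fit}
\TV(p,\pd)\le C\sqrt{r/d}+\Delta,\qquad W_2(p,\pd)\le C\sigma\sqrt d+\Delta .
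\end{equation}
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1)$ with $e^{8\epsilon}\kappa_m\le\kappa$.

\emph{Step 1: the scales.} Define $\mu_0:=m$ and $\mu_{a+1}:=\mu_a+\lfloor\mu_a/m\rfloor$, so that $1+\frac1{2m}\le\mu_{a+1}/\mu_a\le\kappa_m^2$. Let $n$ be maximal with $\mu_n\le s^{-2}$. Then $1\le n\le6m\log(1/s)$. Put $\ell_a:=\mu_a^{-1/2}$ for $0\le a\le n$, and $\ell_{n+1}:=s$. All ratios $\ell_{a+1}/\ell_a$ lie in $[1/\kappa_m,1]$.

Let $N:=\lfloor r/(jn)\rfloor$. If $N<N_0$, then $\Delta\ge r$ for large $C$, and the identity satisfies \eqref{eq:fit}. So assume $N\ge N_0$, in which case $N\ge r/(12mj\log(1/s))$.

Form $jn$ disjoint blocks $b=(i,a)$, where $1\le i\le j$ and $1\le a\le n$. Each consists of $N$ of the first $r$ coordinates and one of the last $d-k$ coordinates, which we call $w_{i,a}$. Let $z_1,\dots,z_j$ be the coordinates numbered $r+1,\dots,k$. We write points as $(\xi,y)$, where $\xi\in\R^{d_0}$ collects the first $k$ coordinates and all the $w_{i,a}$, and $y\in\R^q$ collects the rest. Here $d_0\le3r$ and $q\ge d/2$. Let $P$ and $Q$ be the $\xi$-marginals of $\pd$ and $\cN(0,\Sigma_s)$.

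\emph{Step 2: the shift.} On block $b=(i,a)$, let $W^b_t$ be the field of Proposition~\ref{prop:extract} with scale $\ell_b:=\ell_a$. Let $S$ be the time-one map of $\sum_bW_t^b$ on $\R^{d_0}$. It acts on each block separately and fixes the $z_i$. Let $B$ be the linear map which, for each $i$, sends
\[
(z_i,w_{i,1},\dots,w_{i,n})\mapsto\Bigl(\frac{\ell_{n+1}}{\ell_n}w_{i,n},\ \frac{\ell_1}{\ell_0}z_i,\ \frac{\ell_2}{\ell_1}w_{i,1},\ \dots,\ \frac{\ell_n}{\ell_{n-1}}w_{i,n-1}\Bigr)
\]
and fixes all other coordinates. Its singular values lie in $[1/\kappa_m,1]$, and $|\det B|=(s/\ell_0)^j$.

By \eqref{eq:extract}, each of $S_\sharp P$ and $S_\sharp Q$ is within $Cjne^{-cN}$ of a product measure under which $w_{i,a}\sim\cN(0,\ell_a^2)$. These two product measures differ only in the standard deviation of the $z_i$, which is $\ell_0$ in the first and $\ell_{n+1}$ in the second. Thus $B$ maps the first exactly to the second, and $\Phi:=S^{-1}\circ B\circ S$ satisfies
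\begin{equation}\label{eq:tau0}
\tau_0:=\TV(\Phi_\sharp P,Q)\le Cre^{-cN}.
\end{equation}

\emph{Step 3: constant determinant.} We compensate for volume changes by dilating $y$. Put $\rho_b:=8\ell_b\sqrt q$ and $\beta(u):=q\int_0^1\zeta(tu)t^{q-1}\,dt$ for $u\ge0$. Then $\beta=1$ on $[0,1]$, and
\[
0\le\beta\le1,\qquad u\beta(u)\le2,\qquad u\beta'(u)=O(1),\qquad\beta(u)+u\beta'(u)/q=\zeta(u).
\]
By the last identity, the following smooth field on $\R^d$ is divergence-free:
\[
\hat W_t(\xi,y):=\Bigl(\sum_b\zeta(|y|/\rho_b)\,W^b_t(\xi),\ \ -\frac yq\sum_b\beta(|y|/\rho_b)\dv W^b_t(\xi)\Bigr).
\]
We bound its derivative using \eqref{eq:field}, the orthogonality of the blocks, and $jnN\le r$.
\begin{itemize}
\item The $\xi$-derivative of the first component is block diagonal, and its symmetric part has norm at most $\epsilon$.
\item The $y$-derivative of the first component has norm at most $C(\sum_b\ell_b^2N/\rho_b^2)^{1/2}\le C\sqrt{r/q}$.
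\item The $\xi$-derivative of the second has norm at most $C(\sum_b(\rho_b/q)^2N/\ell_b^2)^{1/2}\le C\sqrt{r/q}$.
\item The $y$-derivative of the second has norm at most $CjnN/q\le Cr/q$.
\end{itemize}
In the same way, $|\hat W_t|\le C\sqrt r$. When $d/r$ exceeds a large constant, we get $\|\sym D\hat W_t\|\le2\epsilon$. The time-one map $\hat S$ preserves volume, and by Gr\"onwall's inequality both $\hat S$ and $\hat S^{-1}$ are $e^{2\epsilon}$-Lipschitz. Define
\[
\varphi:=\hat S^{-1}\circ(B\oplus I_q)\circ\hat S .
\]
It has constant determinant, $\Lip(\varphi)\le e^{4\epsilon}$ and $\Lip(\varphi^{-1})\le e^{4\epsilon}\kappa_m$. It also satisfies $|\varphi(x)|\le|x|+C\sqrt r$.

Along the flow, $\log|y|$ changes at rate at most $Cr/q\le\log2$. A point with $|y|\le2\sigma\sqrt q$ therefore keeps $|y|\le8\sigma\sqrt q\le\rho_b$ during both $\hat S$ and $\hat S^{-1}$, so all cutoffs equal one along its path. For such a point, Liouville's formula gives
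\begin{equation}\label{eq:inner}
\varphi(\xi,y)=\bigl(\Phi(\xi),\,e^{-\cJ(\xi)/q}y\bigr),\qquad\cJ:=\log|\det D\Phi|-\log|\det B|,
\end{equation}
with $e^{-\cJ/q}\in[1/4,4]$. Under $\pd$, the condition on $y$ fails with probability at most $e^{-q/2}$.

\emph{Step 4: total variation.} Let $X=(\xi,y)\sim\pd$. By \eqref{eq:tau0} we can couple $\xi$ with some $\xi'\sim Q$, independently of $y$, so that $\Phi(\xi)=\xi'$ with probability $1-\tau_0$. Write the densities of $P$ and $Q$ as multiples of $e^{-H_P}$ and $e^{-H_Q}$, with $H_P$ and $H_Q$ quadratic forms. The ratio of the normalizing constants is $|\det B|$, so the density of $(\Phi^{-1})_\sharp Q$ with respect to $P$ is
\[
\exp\bigl(H_P-H_Q\circ\Phi+\cJ\bigr).
\]
Its $L^1(P)$-distance from $1$ is $2\tau_0$. Hence the exponent lies in $[-1,1]$ outside an event of probability at most $4\tau_0$. Outside an event of probability at most $5\tau_0$, we thus have $|\cJ(\xi)|\le1+|H_P(\xi)-H_Q(\xi')|$. Both $H_P(\xi)$ and $H_Q(\xi')$ have mean $d_0/2$ and variance $d_0/2$, so
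\begin{equation}\label{eq:J}
\E\min\{1,|\cJ(\xi)|/\sqrt q\}\le5\tau_0+(1+\sqrt{2d_0})/\sqrt q .
\end{equation}

The $t$-derivative of the density of $\cN(0,e^{2t}I_q)$ has $L^1$-norm $\E|\chi_q^2-q|\le\sqrt{2q}$. Dilating $y$ by $e^{-\cJ/q}$ therefore changes its law by at most $|\cJ|/\sqrt q$ in total variation. Conditioning on $\xi$ and combining \eqref{eq:tau0}, \eqref{eq:inner} and \eqref{eq:J}, we find
\[
\TV(\pd,p)=\TV\bigl(\varphi_\sharp\pd,\cN(0,\Sigma_s)\bigr)\le e^{-q/2}+6\tau_0+C\sqrt{r/d}.
\]
Since $q\ge N\ge cr/(j\log(1/s))$, this is the first bound in \eqref{eq:fit}.

\emph{Step 5: Wasserstein distance.} The vector $Z:=(\xi',y)$ has law $\cN(0,\Sigma_s)$. By \eqref{eq:inner}, $|\varphi(X)-Z|\le6\sigma\sqrt d$ outside an event of probability at most $\tau_1:=\min\{1,\tau_0+e^{-q/2}\}$. Both $|\varphi(X)|$ and $|Z|$ have $L^4$-norm at most $C(\sqrt r+\sigma\sqrt d)$. By H\"older's inequality,
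\[
W_2(\pd,p)\le\kappa\bigl(\E|\varphi(X)-Z|^2\bigr)^{1/2}\le6\kappa\sigma\sqrt d+C(\sqrt r+\sigma\sqrt d)\,\tau_1^{1/4}.
\]
This gives the second bound after adjusting $c$ and $C$.
\end{proof}

For fixed $j$ and $s$, however small $s$ is, the total variation error tends to zero as $r\to\infty$ and $d/r\to\infty$. Thus $\kappa_m$ cannot be replaced by a larger number in Theorem~\ref{thm:ident}, even for constant-determinant flows and whatever the value of $\vartheta$: taking $s^2<1/(\kappa^2\vartheta)$ leaves at most $r$ eigenvalues above $\Lip(\varphi)^2/\vartheta$.

\begin{remark}\label{rem:exact}
If a constant-determinant model satisfies $p=\pd$ exactly, then comparing the Hessians of the log-densities at the mode gives $\bJ\Sigma\bJ^\top=\Sigma_*$, whatever the distortion. The threshold $\kappa_m$ is where this identification stops being stable uniformly in the dimension.
\end{remark}

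\begin{remark}
Total variation is invariant under diffeomorphisms. The total variation statements in both theorems therefore extend to curved data $(\varphi_*^{-1})_\sharp\cN(0,\Sigma_*)$, with all Lipschitz constants measured for the transition map $\varphi\circ\varphi_*^{-1}$.
\end{remark}

\section{Consequences for Riemannian Autoencoders}

For the true model, \eqref{eq:rae} bounds the projection error at latent dimension $r$ by $\sqrt{j/m+d\sigma^2}$. We can now say how much smaller this error can be for another model of the same data.

\begin{theorem}[Least projection error]\label{thm:error}
Consider RAEs of latent dimension $r$.
\begin{enumerate}
\item[(i)] For a model as in Theorem~\ref{thm:ident}, every RAE has projection error at least $\frac12\sqrt{j/m}$.
\item[(ii)] For the model of Theorem~\ref{thm:loss}, the canonical RAE has projection error at most $\kappa^2\sqrt{js^2+d\sigma^2}$.
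\item[(iii)] For any $\kappa\ge1$ and any model of distortion at most $\kappa$ with $\TV(p,\pd)\le1/4$, every RAE has projection error at least $\frac14\sqrt{k/m}\,(56\kappa)^{-k/j}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) follows from \eqref{eq:rae}. For the other parts, normalize $\Lip(\varphi)=1$ and let $\mathcal M=\varphi^{-1}(\Pi)$ be the range of the decoder.

For (i), the error is at least $\E\operatorname{dist}(Z,\Pi)$, where $Z\sim\cN(0,\Sigma)$. The span of the top $k$ eigenvectors of $\Sigma$ contains orthonormal vectors $u_1,\dots,u_j$ that are normal to $\Pi$. By Theorem~\ref{thm:ident}, each $\langle u_i,Z\rangle$ has variance at least $1/(m+1)\ge1/(2m)$. Hence, for $z_0\in\Pi$,
\[
\E\operatorname{dist}(Z,\Pi)\ge j^{-1/2}\sum_{i=1}^j\E|\langle u_i,Z-z_0\rangle|\ge\sqrt{\frac{j}{\pi m}}\ge\frac12\sqrt{\frac jm}.
\]

For (iii), put $h:=m^{-1/2}(56\kappa)^{-k/j}$. Write a sample from $\pd$ as $(x,y)\in\R^k\times\R^{d-k}$ and condition on $y$. With probability at least $3/4$ we have $|x|\le2\sqrt k$. If in addition $(x,y)$ is within $h\sqrt k$ of $\varphi^{-1}(z)$ for some $z\in\Pi$, then $|z-\varphi(0,y)|\le3\sqrt k$. The set of $z\in\Pi$ satisfying this inequality has an $(h\sqrt k/\kappa)$-net of size at most $(7\kappa/h)^r$. So $x$ lies in one of that many balls of radius $2h\sqrt k$, whose centers depend only on $y$.

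The density of $x$ is at most $m^{j/2}(2\pi)^{-k/2}$, and the unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. The union of the balls therefore has probability at most
\[
(7\kappa/h)^r\,m^{j/2}(4h)^k\le(28\kappa)^k(h\sqrt m)^j=2^{-k}\le1/4 .
\]
Thus the distance to $\mathcal M$ exceeds $h\sqrt k$ with probability at least $1/2$ under $\pd$, and hence at least $1/4$ under $p$.
\end{proof}

When $d\sigma^2\le j/m$, part (i) shows that no accurate model below the threshold improves on the bound for the true model by a factor of $3$. Above the threshold, take $j=1$, $s=\exp(-c'r/\log r)$ with $c'$ small, $\sigma\le s/\sqrt d$, and let $r\to\infty$ and $d/r\to\infty$. Both distances in \eqref{eq:fit} tend to zero, and the projection error is at most $2\kappa^2s$. By part (iii), it cannot be smaller than $e^{-Cr}$.

\subsection{Application to Corrupted Data}

Suppose now that we observe $AX+\varsigma G$, where $A$ is a fixed matrix with $\|A\|\le1$, the vector $G$ is independent standard Gaussian noise, and $\varsigma>0$. Let $\psi_{\mathrm{data}}$ and $\psi_p$ be the laws of this measurement for $X\sim\pd$ and $X\sim p$. The divergence $D_{\mathrm{KL}}(\psi_{\mathrm{data}}\|\psi_p)$ is the quantity that AmbientFlow seeks to minimize.

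\begin{corollary}[Undetectable dimension loss]\label{cor:corrupt}
Let $\kappa>\kappa_m$, $j=1$, $d=r^2$, $\sigma=e^{-\sqrt r}$ and $\varepsilon=r^{-2}$, with $r$ sufficiently large.

Then, the true model has $d_\varepsilon=r+1$, while some constant-determinant model $p$ of distortion at most $\kappa$ has $d_\varepsilon=r$. At these latent dimensions both canonical RAEs have projection error at most $Cre^{-\sqrt r}$, and
\[
W_2(p,\pd)\le Ce^{-c\sqrt r},\qquad D_{\mathrm{KL}}(\psi_{\mathrm{data}}\|\psi_p)\le C\varsigma^{-2}e^{-c\sqrt r}.
\]
Any test that identifies each of the two models with probability at least $2/3$ needs at least $c\varsigma^2e^{c\sqrt r}$ independent measurements. The constants depend only on $m$ and $\kappa$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:loss} with $s=\sigma$, which gives the Wasserstein bound. The eigenvalues of $\bJ\Sigma_s\bJ^\top$ are within a factor $\kappa^2$ of those of $\Sigma_s$. In both models, $\varepsilon$ times the trace is of order $1/r$. This is smaller than each large eigenvalue and larger than the sum of the small ones, which gives the values of $d_\varepsilon$. The projection errors follow from \eqref{eq:rae}.

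For any coupling $(X,X')$ of $\pd$ and $p$, joint convexity of relative entropy gives $D_{\mathrm{KL}}(\psi_{\mathrm{data}}\|\psi_p)\le\E|A(X-X')|^2/(2\varsigma^2)$. Taking the optimal coupling proves the divergence bound. The last claim follows from additivity of relative entropy and Pinsker's inequality.
\end{proof}

The corollary includes $A=I$, so restricted isometry assumptions on the forward operator do not remove the obstruction.

\section{Conclusion}

For the data \eqref{eq:data}, distributional accuracy certifies the dimension below distortion $\sqrt{1+1/m}$ and fails to do so above it. We close with the limits of this result.

\paragraph{The Geometric Setting}
We do not settle the case $\kappa=\kappa_m$, and a factor $\log r$ separates the upper and lower bounds on the exponent of the projection error. The constants are not optimized, so the example concerns large intrinsic dimension. For general covariances, the proofs suggest that the threshold is governed by gaps in the set of Hermite energies, but we have not established such a formula.

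\paragraph{Architectures and Training}
Our flows are smooth, have constant determinant, and satisfy their Lipschitz bounds on all of $\R^d$. We have not shown that the particular coupling networks of \cite{DL} realize them, or that training finds them. We also do not bound their second derivatives, and the construction oscillates at scales down to $s$. It would be useful to know how much higher-order regularization is needed to restore identification above the threshold.

\appendix

\section{Proof of Proposition~\ref{prop:extract}}\label{app}

We need two one-dimensional lemmas. The first gives bounded substitutes for Hermite polynomials, with constants that are uniform in the degree. Expectations in it are with respect to $\cN(0,1)$.

\begin{lemma}[Approximate eigenfunctions]\label{lem:profile}
For every $\eta\in(0,1)$ there is $K$ with the following property. For each integer $\mu\ge2$ and $\ell=\mu^{-1/2}$, there is a smooth compactly supported function $v$ such that, with $g(x):=\ell^2(xv(x)-v'(x))$,
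\[
\E v^2=1,\quad\E g=0,\quad\E(g'-v)^2\le\eta^2,\quad|v^{(i)}|\le K\ell^{-i},\quad|g^{(i)}|\le K\ell^{1-i}\quad(0\le i\le3).
\]
\end{lemma}

\begin{proof}
Integration by parts gives $\E g=0$, and differentiation gives $g'=\ell^2(v+xv'-v'')$. For large $\mu$, take $v(x)=c_\ell\zeta(x)\cos(x/\ell)$, normalized so that $\E v^2=1$. By the Riemann--Lebesgue lemma, $c_\ell$ stays bounded as $\ell\to0$. The derivative bounds follow, and $g'-v=O(\ell)$ uniformly. This covers all but finitely many $\mu$.

For each remaining $\mu$, let $H$ be the Hermite polynomial of degree $\mu-1$, which satisfies $H+xH'-H''=\mu H$. Take $v$ to be the normalized multiple of $\zeta(x/L)H(x)$. Then $g'-v$ vanishes on $[-L,L]$ and is bounded by a polynomial independent of $L\ge1$. So $\E(g'-v)^2\le\eta^2$ for large $L$. Finally, enlarge $K$ to cover these finitely many functions.
\end{proof}

The second lemma turns a nearly Gaussian conditional law into an exactly Gaussian one.

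\begin{lemma}[Conditional rearrangement]\label{lem:rearrange}
Let $\ell,R>0$, and let $M(x,w)$ be a smooth function on $\R^N\times\R$ that vanishes for $|w|\ge2R$ and satisfies $|\nabla M|\le\eta\le1/2$. Let $\pi_x$ be the probability density on $\R$ with $-\ell^2\partial_w\log\pi_x(w)=w+M(x,w)$. Let $T(x,\cdot)$ be the increasing map that transports $\pi_x$ to $\cN(0,\ell^2)$.

Then, $T$ is smooth, $|T-w|=O(\eta R)$ and $|\nabla(T-w)|=O(\eta)$. For $|w|\le2R$ we also have $|\nabla\partial_wT|=O(R/\ell^2)$.
\end{lemma}

\begin{proof}
Smoothness follows by writing $T$ in terms of distribution functions. Caffarelli's theorem, applied in both directions, gives $\sqrt{1-\eta}\le\partial_wT\le\sqrt{1+\eta}$.

Let $M_1,M_2$ be $\frac12$-Lipschitz functions of $w$ with $|M_1-M_2|\le\delta$, and let $\pi_1,\pi_2$ be the corresponding densities. Since $(w-2\delta)+M_1(w-2\delta)\le w+M_2(w)$, the ratio $\pi_1(w-2\delta)/\pi_2(w)$ is nondecreasing. Hence each quantile of $\pi_2$ exceeds that of $\pi_1$ by at most $2\delta$, and conversely by symmetry.

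We have $|M|\le2\eta R$, so comparing $M(x,\cdot)$ with $0$ gives $|T-w|\le4\eta R$. Comparing $M(x,\cdot)$ with $M(x',\cdot)$ shows that each quantile of $\pi_x$ is $2\eta$-Lipschitz in $x$. Since $T$ is constant along a fixed quantile, $|\nabla_xT|\le2\eta\,\partial_wT$.

Finally, the change of variables formula reads $\log\partial_wT=\log\pi_x(w)+T^2/(2\ell^2)+\mathrm{const}$. The $x$-gradient of $\int_0^wM(x,t)\,dt$ is at most $2\eta R$ for every $w$. Including the normalizing constant, this gives $|\nabla_x\log\pi_x|\le4\eta R/\ell^2$. For $|w|\le2R$, the terms $\partial_w\log\pi_x$ and $T\nabla T/\ell^2$ are also $O(R/\ell^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extract}]
Let $\eta$ be a sufficiently small absolute multiple of $\epsilon$, and take $v,g$ from Lemma~\ref{lem:profile}. The constants $c,C,C_0,N_0$ below depend only on $\eta$.

\emph{Step 1: the statistic.} Put $\Lambda:=\ell\sqrt N$. Call a function \emph{slow} if it is bounded by $C$ and its gradient is bounded by $C/\Lambda$. For $h:\R\to\R$ write $\overline h(x):=N^{-1}\sum_ih(x_i)$. This average is slow whenever $|h|\le C$ and $|h'|\le C/\ell$. Define
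\[
f(x):=N^{-1/2}\sum_{i=1}^Ng(x_i),\qquad V_0(x):=N^{-1/2}\bigl(v(x_i)\bigr)_{i=1}^N,
\]
\[
a:=\langle V_0,\nabla f\rangle=\overline{vg'},\qquad\Xi:=(|V_0|^2-1)^2+|\nabla f-V_0|^2=\bigl(\overline{v^2}-1\bigr)^2+\overline{(g'-v)^2}.
\]
The functions $f/\Lambda=\overline{g/\ell}$, $a$ and $\Xi$ are slow, and $\|DV_0\|\le K/\Lambda$. Direct computation gives
\begin{equation}\label{eq:ident}
\Lambda\langle V_0,\nabla\overline h\rangle=\overline{\ell vh'},\qquad\Lambda\dv V_0=N\,\overline{\ell v'},\qquad\dv V_0-\langle x,V_0\rangle=-f/\ell^2 .
\end{equation}
By the first identity and Lemma~\ref{lem:profile}, $\Lambda\langle V_0,\nabla a\rangle$ and $\Lambda\langle V_0,\nabla\Xi\rangle$ are slow as well.

On $\Omega:=\{\Xi<9\eta^2\}$ we have $a=1+O(\eta)$, and the field $V:=V_0/a$ satisfies
\[
\langle V,\nabla f\rangle=1,\qquad|V|\le2,\qquad|\nabla f|\le2,\qquad|V-\nabla f|=O(\eta).
\]
Choose $C_0\ge1$ such that $|\nabla\Xi|,|\nabla a|\le C_0/\Lambda$ everywhere and $\|DV\|\le C_0/\Lambda$ on $\Omega$. Set
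\[
R_1:=\eta^3\Lambda/C_0,\qquad R:=e^{-1/\eta}R_1 .
\]
Thus $R/\Lambda$ depends only on $\eta$, we have $6R\le R_1$, and moving $x$ by at most $R_1$ changes $\Xi$ by at most $\eta^3$.

\emph{Step 2: exchanging $f$ and $w$.} Let $u:=\sqrt{f(x)^2+w^2}$ and $\chi:=\zeta(\Xi/(4\eta^2))$. Let $\theta(u):=1$ for $u\le R$ and $\theta(u):=\zeta(1+\eta\log(u/R))$ for $u\ge R$. Then $\theta$ is smooth, vanishes for $u\ge R_1$, and satisfies $u\theta'(u)=O(\eta)$. Also $R_1|\nabla\chi|=O(\eta)$. Define the smooth field
\[
W^{(1)}(x,w):=\frac\pi2\,\chi(x)\,\theta(u)\,\bigl(-wV(x),\,f(x)\bigr),
\]
extended by zero outside $\Omega\times\R$. On its support, the derivative of $(-wV,f)$ is
\[
\begin{pmatrix}-w\,DV&-V\\ \nabla f^\top&0\end{pmatrix},
\]
whose symmetric part has norm at most $R_1\|DV\|+|V-\nabla f|=O(\eta)$. Since $|(-wV,f)|\le2u$, differentiating the cutoffs contributes $O(u|\nabla\chi|+u|\theta'(u)|)=O(\eta)$. Hence $\|\sym DW^{(1)}\|=O(\eta)$, and clearly $|W^{(1)}|=O(\Lambda)$.

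The function $u$ is constant along the field, so
\[
\dv W^{(1)}=-\frac\pi2\,\frac{\theta(u)w}{\Lambda}\Bigl(\frac\chi a\,\Lambda\dv V_0+\Lambda\bigl\langle V_0,\nabla(\chi/a)\bigr\rangle\Bigr).
\]
By Step 1, this is $N$ times a slow function. Since $N/\Lambda=\sqrt N/\ell$, both divergence bounds in \eqref{eq:field} hold for $W^{(1)}$.

\emph{Step 3: the law after the exchange.} Let $S_1$ be the time-one map of $W^{(1)}$, and let $\varrho$ be the law of the image of $\cN(0,I_N)\otimes\cN(0,\sigma^2)$ under $S_1$. Let $\Psi_t$ be the flow of $\chi V$ on $\R^N$. Consider the product set
\[
\mathcal G:=\{x:\ \Xi(x)<3\eta^2,\ |f(x)|<R/2\}\times\{w:\ |w|<R/2\}.
\]
A trajectory of $\pm W^{(1)}$ that starts in $\mathcal G$ has $u<R$ and moves $x$ by at most $4R$ in unit time. Both cutoffs therefore equal one near it. Along such a trajectory, $x$ stays on an integral curve of $V$, and the pair $(f,w)$ rotates at angular speed $\pi/2$. So on $\mathcal G$, the map $S_1$ changes $(f,w)$ to $(-w,f)$, and
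\[
S_1^{-1}(x,w)=\bigl(\Psi_{w-f(x)}(x),\,-f(x)\bigr).
\]

By Hoeffding's inequality for $\overline{v^2}$, $\overline{(g'-v)^2}$ and $\overline{g/\ell}$, and since $\sigma\le\ell$, the input satisfies $\Xi<2\eta^2$ and $|f|,|w|<R/2$ with probability at least $1-Ce^{-cN}$. Its image then lies in $\mathcal G$. Thus
\begin{equation}\label{eq:good}
\varrho(\mathcal G)\ge1-Ce^{-cN}.
\end{equation}

Along these trajectories, $\dot x=\dot f\,V$ and the divergence of the field equals $\dot f\dv V$. Let $\gamma_N$ and $\gamma^\sigma$ be the densities of $\cN(0,I_N)$ and $\cN(0,\sigma^2)$, and write $\dv_\gamma V:=\dv V-\langle x,V\rangle$. By Liouville's formula, the density of $\varrho$ on $\mathcal G$ is
\[
\varrho(x,w)=\gamma_N(x)\,\gamma^\sigma(f(x))\,\exp\int_0^{w-f(x)}(\dv_\gamma V)(\Psi_t(x))\,dt .
\]
The last identity in \eqref{eq:ident} gives
\[
-\ell^2\dv_\gamma V=f+b,\qquad b:=\Bigl(\frac1a-1\Bigr)f+\frac\Lambda N\cdot\frac{\Lambda\langle V_0,\nabla a\rangle}{a^2}.
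\]
Since $f(\Psi_{w-f(x)}(x))=w$ on $\mathcal G$, we conclude that
\begin{equation}\label{eq:cond}
-\ell^2\partial_w\log\varrho(x,w)=w+b\bigl(\Psi_{w-f(x)}(x)\bigr)\qquad\text{on }\mathcal G .
\end{equation}
On $\Omega\cap\{|f|\le5R\}$ we have $|b|\le O(\eta R)+C\Lambda/N$ and $|\nabla b|\le O(\eta)+O(RC_0/\Lambda)+C/N$. For $N\ge N_0$, these bounds are $O(\eta R)$ and $O(\eta)$.

\emph{Step 4: making the law Gaussian.} Define
\[
M(x,w):=\chi(x)\,\zeta(u/R)\,b\bigl(\Psi_{w-f(x)}(x)\bigr),
\]
extended by zero. On the support of the cutoffs, $\Xi(x)\le8\eta^2$, $|f(x)|\le2R$ and $|w-f(x)|\le3R$. The flow $\Psi$ has speed at most $2$ and changes $f$ at rate at most $1$, so $\Psi_{w-f(x)}(x)$ lies in $\Omega\cap\{|f|\le5R\}$. This point has derivative $O(1)$ in $(x,w)$, because $R\|D(\chi V)\|=O(\eta)$. The cutoffs have gradients $O(1/R)$. Therefore $M$ is smooth, vanishes for $|w|\ge2R$, and satisfies $|\nabla M|=O(\eta)$.

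Take $\pi_x$ and $T$ from Lemma~\ref{lem:rearrange}, and put $h(x,w):=\zeta(w/R)(T(x,w)-w)$. Then
\[
|h|=O(\eta R),\qquad|\nabla h|=O(\eta),\qquad|\nabla\partial_wh|=O(R/\ell^2+1/R)\le C\sqrt N/\ell .
\]
The maps $S_{2,t}(x,w):=(x,w+th(x,w))$, $t\in[0,1]$, are diffeomorphisms with derivative $I+O(\eta)$. Their velocity field and its divergence are
\[
W^{(2)}_t=(0,h)\circ S_{2,t}^{-1},\qquad\dv W_t^{(2)}=\frac{\partial_wh}{1+t\,\partial_wh}\circ S_{2,t}^{-1}.
\]
So $\|DW_t^{(2)}\|=O(\eta)$, and $W_t^{(2)}$ satisfies the other three bounds in \eqref{eq:field}. Let $W_t$ run first $W^{(1)}$ and then $W^{(2)}$, with a fixed smooth reparametrization of time. This multiplies the bounds by an absolute constant, so \eqref{eq:field} holds by the choice of $\eta$. The time-one map is $S=S_{2,1}\circ S_1$.

It remains to prove \eqref{eq:extract}. Let $\varrho_{\mathcal G}$ be $\varrho$ conditioned on $\mathcal G$, and let $\nu$ be its $x$-marginal. The cutoffs in $M$ equal one on $\mathcal G$. By \eqref{eq:cond}, the law of $w$ given $x$ under $\varrho_{\mathcal G}$ is therefore $\pi_x$ conditioned on $|w|<R/2$. Since $|T-w|\le R/4$,
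\[
\pi_x(|w|\ge R/2)\le2\exp\bigl(-R^2/(32\ell^2)\bigr)\le2e^{-cN}.
\]
Hence $\varrho_{\mathcal G}$ is within $2e^{-cN}$ of $\nu(dx)\pi_x(dw)$. The map $(x,w)\mapsto(x,T(x,w))$ sends the latter measure to $\nu\otimes\cN(0,\ell^2)$, and it agrees with $S_{2,1}$ on $\mathcal G$. Together with \eqref{eq:good}, this proves \eqref{eq:extract}.
\end{proof}

\end{document}
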